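\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{tikz}
\usepackage[authoryear,round]{natbib}
\usepackage[font=small,labelfont=bf]{caption}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\de}{\mathrm{d}}

\begin{document}

\title{Time-optimal vaccination in state-dependent SIR models:\\
an elementary proof of the single switch theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider an SIR model whose transmission and recovery rates $\beta(S,I)$ and
$\gamma(S,I)$ are positive $C^1$ functions of the state.  Park, Jang and Kim
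proved that if $\partial_S(\beta S-\gamma)>0$ and $\beta+I\partial_I\beta>0$,
then a vaccination policy that lowers prevalence to a threshold in minimum
time must consist of a wait, possibly of length zero, followed by maximal
vaccination.  Their proof analyzes the costates in Pontryagin's Maximum
Principle.  We give a short direct proof that uses no optimality conditions
and needs only the first of the two inequalities.  Given any policy, the
intermediate value theorem provides a single switch policy with the same
epidemic peak.  That policy passes every prevalence level at least as fast,
both on the way up and on the way down.  Under the same assumptions, this
comparison also gives existence of an optimal policy.  It applies as well
under a cap on prevalence, and to positive continuous running costs that
depend only on prevalence.
\end{abstract}

\noindent\textbf{Keywords:} minimum eradication time, vaccination,
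state-dependent SIR model, bang-bang control, comparison of orbits

\medskip
\noindent\textbf{Mathematics Subject Classification (2020):} 49K15, 34A40, 92D30

\section{Introduction}\label{sec:intro}

In a susceptible, infected, and recovered (SIR) model, an outbreak declines
once enough susceptibles have been removed by infection or by vaccination.
The \emph{minimum eradication time} problem asks how to vaccinate, at a
bounded rate, so that the infected fraction falls to a given threshold as
early as possible.  Starting at once is not always best, because vaccination
also slows the removal of susceptibles by infection.

For constant rates, \citet{Bolzoni2017} showed that an optimal policy switches
at most once, from no vaccination to maximal vaccination.  \citet{Hynd2021}
used this fact to describe the switching time through the value function.
\citet[Theorem~1]{PJK2026} extended the single switch theorem to rates
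$\beta(S,I)$ and $\gamma(S,I)$ satisfying
\begin{equation}\label{eq:two_conditions}
G:=\partial_S(\beta S-\gamma)>0
\qquad\text{and}\qquad
\beta+I\partial_I\beta>0 .
\end{equation}
The proofs known to us, even for constant rates, start from Pontryagin's
Maximum Principle.  Park, Jang and Kim go on to show that the target is
reached transversally, that the extremal is normal, that the zeros of the
switching function are simple, and that the infected costate changes sign at
most once.  From these facts they determine the sign of the switching
function.  The second condition in \eqref{eq:two_conditions} is used for the
infected costate.

We compare trajectories directly.  When $G>0$, prevalence rises to one peak
and then falls.  At a given level of prevalence, having more susceptibles
makes the rise faster, and having fewer makes the fall faster.  Among the
trajectories \emph{with the same peak point}, the one that first waits and
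then vaccinates fully has the most susceptibles at every level of the rise and
the fewest at every level of the fall.  It is therefore the fastest.

Direct comparison of planar trajectories is a classical alternative to the
maximum principle.  It is usually carried out by writing time as a line
integral and applying Green's theorem \citep{Miele1962,HermesLaSalle1969}.
\citet{MolinaRapaport2022} use that method to minimize the peak of an SIR
epidemic by contact reduction under a budget.  They also parametrize
trajectories by the depletion of susceptibles and use the uncontrolled orbit
as a barrier.  We use these two devices and the line integral, but we do not
need Green's theorem.  For constant rates, the single peak property is already
noted by \citet{Bolzoni2017} and \citet{Hynd2021}.  What we add is the choice
of a competitor with the same peak.

\medskip
\noindent\textbf{Contributions.}
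For positive $C^1$ rates with $G>0$, we obtain the following.
\begin{itemize}[leftmargin=16pt]
\item We prove the single switch theorem for all measurable controls from two
short lemmas (Theorem~\ref{thm:main}).  The tools are basic facts about
ordinary differential equations, the intermediate value theorem, and a change
of variable in an integral.
\item The second condition in \eqref{eq:two_conditions} is not needed, so
incidence may be a nonmonotone function of prevalence.
\item The proof strictly improves every control that is not of single switch
form, and leaves its peak unchanged.  This yields existence and the single
switch form of minimizers under a feasible cap on prevalence, for any positive
continuous running cost of prevalence (Corollary~\ref{cor:cap}).
\end{itemize}

\medskip
\noindent\textbf{Organization.}
Section~\ref{sec:problem} states the problem.  Section~\ref{sec:switch}
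contains the proof.  Section~\ref{sec:consequences} treats existence, caps on
prevalence, and running costs.

\section{Problem formulation}\label{sec:problem}

\subsection{Controlled SIR dynamics}

Let $\cA$ be the set of measurable functions $u:[0,\infty)\to[0,1]$.  For
$u\in\cA$, the susceptible and infected fractions solve
\begin{equation}\label{eq:SIR}
\begin{cases}
\dot S=-\beta(S,I)\,SI-u(t)\,S,\\
\dot I=\beta(S,I)\,SI-\gamma(S,I)\,I,
\end{cases}
\qquad (S(0),I(0))=(S_0,I_0).
\end{equation}
A control is \emph{optimal} if it minimizes the eradication time
$T^u:=\inf\{t\ge0:I(t)\le\varepsilon\}$.  For $\tau\ge0$, the \emph{single
switch control} $u_\tau$ equals $0$ on $[0,\tau)$ and $1$ on $[\tau,\infty)$.
The state space is $\Omega:=\{(S,I):S>0,\ I>0,\ S+I\le1\}$.

\begin{assumption}\label{ass:main}
The rates $\beta$ and $\gamma$ are $C^1$ near $\overline\Omega$ and positive
on $\overline\Omega$.  The data satisfy $(S_0,I_0)\in\Omega$ and
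$0<\varepsilon<I_0$.
\end{assumption}

\begin{assumption}\label{ass:G}
$G=\partial_S(\beta S-\gamma)>0$ on $\Omega$.
\end{assumption}

Both assumptions are in force from now on.  They are the hypotheses of
\citet[Theorem~1]{PJK2026} with the condition $\beta+I\partial_I\beta>0$
omitted.

System \eqref{eq:SIR} has a unique absolutely continuous solution.  Each
right hand side is a bounded multiple of its own unknown, so $S$ and $I$ stay
positive.  Moreover $\frac{\de}{\de t}(S+I)\le-\gamma_{\min}I$, where
$\gamma_{\min}:=\min_{\overline\Omega}\gamma$.  Hence the solution exists and
stays in $\Omega$ for all $t\ge0$.  As in \citet[Lemma~3.1]{Hynd2021},
integrating this inequality while $I>\varepsilon$ gives
\begin{equation}\label{eq:finite}
T^u\le\frac{1}{\gamma_{\min}\,\varepsilon}\qquad\text{for every }u\in\cA .
\end{equation}

\subsection{Change of variables}

Put $s:=\log(S_0/S)$, and regard $a:=\beta I$ and $b:=(\beta S-\gamma)I$ as
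functions of $(s,I)$.  Then \eqref{eq:SIR} becomes
\begin{equation}\label{eq:ab}
\dot s=a(s,I)+u,\qquad \dot I=b(s,I),
\qquad\text{where}\quad a>0,\quad \partial_sb=-SIG<0 .
\end{equation}
In these coordinates $\Omega$ still meets each horizontal or vertical line in
an interval.  In particular, $b$ is strictly decreasing in $s$ at fixed $I$.

\section{Comparison of orbits and the single switch structure}
\label{sec:switch}

\subsection{Every trajectory has one peak}

\begin{lem}\label{lem:peak}
For every $u\in\cA$ there is a time $t_p\in[0,T^u)$ such that $\dot I>0$ on
$[0,t_p)$ and $\dot I<0$ on $(t_p,\infty)$.
\end{lem}

\begin{proof}
The function $\dot I=b(s,I)$ is locally Lipschitz in $t$, and by \eqref{eq:ab}
\[
\ddot I-(\partial_Ib)\,\dot I=(\partial_sb)\,\dot s<0\qquad\text{a.e.}
\]
So $\dot I(t)\exp\bigl(-\int_0^t\partial_Ib\bigr)$ is strictly decreasing.  It
is negative somewhere in $(0,T^u)$, because $I(T^u)<I_0$.  Let $t_p$ be its
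zero, or let $t_p=0$ if it has none.
\end{proof}

On bounded time intervals $\dot s$ lies between positive constants.  We may
therefore take $s$ as the independent variable, and ``almost everywhere'' has
the same meaning for $s$ as for $t$.  The trajectory becomes the graph
$I=J(s)$ of a locally Lipschitz function, its \emph{orbit}, with
\begin{equation}\label{eq:orbit}
J'=F_u(s,J)\quad\text{a.e.},\qquad\text{where}\quad F_v:=\frac{b}{a+v}
\end{equation}
and $u$ is read as a function of $s$.  We call $(p,M):=(s(t_p),I(t_p))$ the
\emph{peak} of the orbit.  Along the orbit, $b$ is positive before the peak
and negative after it.  Since $0\le u\le1$, almost everywhere
\begin{equation}\label{eq:slopes}
F_1(s,J)\le J'\le F_0(s,J)\quad\text{for }s<p,
\qquad\quad
J'\le F_1(s,J)\quad\text{for }s>p .
\end{equation}

\subsection{A single switch orbit with the same peak}

We recall the comparison principle for scalar equations.  Let $J$ and $K$ be
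orbits, and let $v\in\{0,1\}$.  Suppose that $K'=F_v(s,K)$ on an interval,
and that $K(s_*)=J(s_*)$ at a point of it.  Then, on that interval:
\begin{enumerate}[label=(C\arabic*),leftmargin=36pt]
\item if $J'\le F_v(s,J)$ a.e., then $K\ge J$ to the right of $s_*$;
\item if $J'\ge F_v(s,J)$ a.e., then $K\le J$ to the right of $s_*$ and
$K\ge J$ to the left of $s_*$.
\end{enumerate}
Indeed, $F_v$ is $C^1$, so $F_v(s,K)-F_v(s,J)=c(s)(K-J)$ with $c$ continuous.
The derivative of $(K-J)\exp(-\int c)$ then has the sign of $F_v(s,J)-J'$.

\begin{lem}\label{lem:competitor}
Let $u\in\cA$ have orbit $J$ and peak $(p,M)$.  There is $\tau\ge0$ such that
the orbit $K$ of $u_\tau$ has the same peak and satisfies $K\ge J$ wherever
$J$ is defined.  Its switch occurs at a point $s=\sigma\le p$.
\end{lem}

\begin{proof}
Let $K_\tau$ be the orbit of $u_\tau$.  It is defined for all $s\ge0$, since
$\dot s\ge1$ after the switch.  By \eqref{eq:slopes} and (C2), immediate
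vaccination gives $K_0(p)\le M$.  By \eqref{eq:slopes} and (C1), the
unvaccinated trajectory satisfies $I\ge J(s)\ge I_0>\varepsilon$ as long as
$s\le p$.  In view of \eqref{eq:finite} it reaches $s=p$ at a finite time
$\bar\tau$, and then $K_{\bar\tau}(p)\ge M$.

For $0\le\tau\le\bar\tau$, the value $K_\tau(p)$ is found by solving
$K'=F_1(s,K)$ from the unvaccinated state at time $\tau$, so it is continuous
in $\tau$.  Choose $\tau\in[0,\bar\tau]$ with $K_\tau(p)=M$.  Put $K:=K_\tau$,
and let $\sigma\le p$ be the value of $s$ at the switch.

Now $K=J$ at $s=0$ and at $s=p$.  Using \eqref{eq:slopes}, we obtain $K\ge J$
\begin{itemize}[nosep,leftmargin=28pt]
\item on $[0,\sigma]$, by (C1) with $v=0$ and $s_*=0$;
\item on $[\sigma,p]$, by (C2) with $v=1$ and $s_*=p$;
\item for $s\ge p$, by (C1) with $v=1$ and $s_*=p$.
\end{itemize}
Finally, $b(p,M)=0$ if $p>0$, and $b(p,M)\le0$ if $p=0$.  In either case
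Lemma~\ref{lem:peak}, applied to $u_\tau$, shows that $(p,M)$ is the peak
of $K$.
\end{proof}

\begin{figure}[htbp]
\centering
\begin{tikzpicture}[x=1cm,y=0.85cm]
\draw[->] (0,0) -- (9.4,0) node[right] {$s$};
\draw[->] (0,0) -- (0,4.2) node[above] {$I$};
\draw[dotted] (0,0.4) node[left] {$\varepsilon$} -- (9.1,0.4);
\draw[dotted] (0,3.5) node[left] {$M$} -- (4,3.5) -- (4,0) node[below] {$p$};
\draw[dotted] (1.4,2.7) -- (1.4,0) node[below] {$\sigma$};
\node[left] at (0,1) {$I_0$};
\draw[thick,dashed] (0,1) .. controls (1.8,1.4) and (2.9,3.5) .. (4,3.5)
  .. controls (5,3.5) and (5.6,1.6) .. (6.4,0.4);
\draw[thick] (0,1) .. controls (0.4,1.6) and (0.9,2.2) .. (1.4,2.7)
  .. controls (2.2,3.15) and (3,3.5) .. (4,3.5)
  .. controls (5.8,3.5) and (7.2,1.8) .. (8.6,0.4);
\fill (4,3.5) circle (1.6pt);
\fill (1.4,2.7) circle (1.6pt);
\node at (5.2,1.6) {$J$};
\node at (7.4,2.2) {$K$};
\end{tikzpicture}
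\caption{Schematic of Lemma~\ref{lem:competitor}.  The single switch orbit $K$
rises through each level to the left of $J$, where $b$ is more positive.  It
falls through each level to the right of $J$, where $b$ is more negative.}
\label{fig:orbits}
\end{figure}

\subsection{Comparison of eradication times}

\begin{thm}\label{thm:main}
Under Assumptions~\ref{ass:main} and~\ref{ass:G}, for every $u\in\cA$ there is
a single switch control $u_\tau$ with the same peak, switching no later than
that peak, such that
\[
T^{u_\tau}\le T^u,
\qquad\text{with equality only if }u=u_\tau\text{ a.e.\ on }[0,T^u].
\]
In particular, for every optimal control $u^*$, with eradication time $T^*$,
there is $\tau^*\in[0,T^*)$ such that $u^*=0$ a.e.\ on $[0,\tau^*)$ and
$u^*=1$ a.e.\ on $(\tau^*,T^*]$.
\end{thm}

\begin{proof}
Take $J$, $K$, $\tau$ and $\sigma$ from Lemma~\ref{lem:competitor}.  Let
$\ell_J(y)<p$ be the point where $J$ rises through the level $y\in(I_0,M)$.
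Let $r_J(y)>p$ be the point where it falls through the level
$y\in(\varepsilon,M)$.  By Lemma~\ref{lem:peak} we may substitute $y=I(t)$ on
$(0,t_p)$ and on $(t_p,T^u)$, which gives
\begin{equation}\label{eq:time}
T^u=\int_{I_0}^{M}\frac{\de y}{b(\ell_J(y),y)}
   +\int_{\varepsilon}^{M}\frac{\de y}{|b(r_J(y),y)|}.
\end{equation}
The first integral is empty if $p=0$.  The same formula, with $K$ in place of
$J$ and the same $M$, gives $T^{u_\tau}$.

Both orbits increase up to $p$ and decrease afterwards, and $K\ge J$.  Hence
$\ell_K\le\ell_J$ and $r_K\ge r_J$ (Figure~\ref{fig:orbits}).  Since $b$ is
strictly decreasing in $s$,
\begin{equation}\label{eq:speeds}
b(\ell_K(y),y)\ge b(\ell_J(y),y)>0,
\qquad
b(r_K(y),y)\le b(r_J(y),y)<0 .
\end{equation}
Therefore $T^{u_\tau}\le T^u$.

Suppose that equality holds.  The integrals are finite and their integrands
are continuous, so $\ell_K=\ell_J$ and $r_K=r_J$.  Thus $J=K$ up to
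eradication.  Since $b\ne0$ away from the peak, the slope in \eqref{eq:orbit}
determines the control.  Almost everywhere up to eradication, $u=0$ while
$s<\sigma$ and $u=1$ while $s>\sigma$.  The unvaccinated trajectory reaches
$s=\sigma$ at time $\tau$, so $u=u_\tau$ a.e.\ on $[0,T^u]$.

For an optimal control equality must hold, which proves the last assertion.
\end{proof}

\begin{rem}\label{rem:nonmonotone}
No sign of a derivative with respect to $I$ was used.  For example, take
constant $\gamma>0$ and the nonmonotone incidence of \citet{XiaoRuan2007},
given by $\beta=\beta_0/(1+\kappa I^2)$ with $\beta_0>0$ and $\kappa>1$.  Then
$G=\beta>0$, so Theorem~\ref{thm:main} applies.  The second condition in
\eqref{eq:two_conditions} fails, because
\[
\beta+I\partial_I\beta=\frac{\beta_0(1-\kappa I^2)}{(1+\kappa I^2)^2}<0
\qquad\text{for }I>\kappa^{-1/2}.
\]
For rates that violate $G>0$, \citet{PJK2026} report numerical examples in
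which two switches do better than one.
\end{rem}

\section{Existence, caps on prevalence, and running costs}
\label{sec:consequences}

The comparison preserves the peak and holds level by level.  It therefore
applies to a wider class of problems.

\begin{cor}\label{cor:cap}
Let Assumptions~\ref{ass:main} and~\ref{ass:G} hold, let
$L:(0,1]\to(0,\infty)$ be continuous, and let $\bar I\in(0,1]$.  Call
$u\in\cA$ feasible if $I\le\bar I$ on $[0,T^u]$, and suppose that a feasible
control exists.  Then
\[
C(u):=\int_0^{T^u}L(I(t))\,\de t
\]
attains its minimum over feasible controls.  Every minimizer $u$ agrees a.e.\
on $[0,T^u]$ with a single switch control.
\end{cor}

\begin{proof}
Let $u$ be feasible, and take $u_\tau$ from Lemma~\ref{lem:competitor}.  It
has the same peak, so it is feasible.  The cost is given by \eqref{eq:time}
with $L(y)\,\de y$ in place of $\de y$.  As in the proof of
Theorem~\ref{thm:main}, \eqref{eq:speeds} yields $C(u_\tau)\le C(u)$, with
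equality only if $u=u_\tau$ a.e.\ on $[0,T^u]$.  This proves the statement
about minimizers.

It also provides a feasible minimizing sequence $u_{\tau_n}$ with
$\tau_n\le T_n:=T^{u_{\tau_n}}$.  By \eqref{eq:finite} we may assume that
$\tau_n\to\tau$ and $T_n\to T$.  The trajectories converge to that of $u_\tau$
uniformly on bounded intervals.  The limit satisfies $I(T)=\varepsilon$ and
$I\le\bar I$ on $[0,T]$.  Hence $T^{u_\tau}\le T$, the control $u_\tau$ is
feasible, and
\[
C(u_\tau)\le\int_0^TL(I(t))\,\de t=\lim_{n\to\infty}C(u_{\tau_n}).\qedhere
\]
\end{proof}

With $L\equiv1$ and $\bar I=1$, the corollary shows that a time-optimal
control exists and that
\[
\min_{u\in\cA}T^u=\min_{\tau\ge0}T^{u_\tau}.
\]
This is the reduction to one variable of \citet{Hynd2021} and \citet{PJK2026}.
The latter obtain existence from Filippov's theorem, which does not require
$G>0$.

\begin{rem}\label{rem:pareto}
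\citet{PJK2026} suggest combining eradication time with peak or cumulative
prevalence.  Suppose that $u$ is not of single switch form on $[0,T^u]$.  The
control $u_\tau$ of Lemma~\ref{lem:competitor} does not depend on $L$.  Taking
$L\equiv1$ and $L(y)=y$ shows that it has strictly smaller eradication time
and strictly smaller cumulative prevalence up to eradication, with the same
peak.  Every Pareto optimal control for these three objectives is therefore of
single switch form.  We make no such claim for cumulative incidence or for
costs of vaccination.
\end{rem}

\section{Conclusion}

For positive $C^1$ rates, the single switch structure follows from
$\partial_S(\beta S-\gamma)>0$ alone.  This inequality is used twice.  It
gives each trajectory one peak, and it orders the speeds at which two
trajectories pass the same prevalence level.  Once the peak point is fixed,
one policy makes both the rise and the fall as short as possible, namely
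waiting and then vaccinating at the maximal rate.

\end{document}
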